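\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\prox}{prox}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\Ab}{\mathbf A}
\newcommand{\Bb}{\mathbf B}
\newcommand{\Db}{\mathbf D}
\newcommand{\Gb}{\mathbf G}
\newcommand{\Ib}{\mathbf I}
\newcommand{\Lb}{\mathbf L}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Tb}{\mathbf T}
\newcommand{\Zb}{\mathbf Z}
\newcommand{\eb}{\mathbf e}
\newcommand{\vb}{\mathbf v}
\newcommand{\Gam}{\boldsymbol\Gamma}
\newcommand{\Sig}{\boldsymbol\Sigma}
\newcommand{\Lam}{\boldsymbol\Lambda}
\newcommand{\Thb}{\boldsymbol\Theta}
\newcommand{\Xib}{\boldsymbol\Xi}
\newcommand{\Dscr}{\mathscr D}
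\newcommand{\F}{\mathrm F}

\begin{document}
\title{$\ell_0$ Factor Analysis: A Short Proof and a Correction
of the P-Stationary Point Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Factor Analysis with an $\ell_0$ penalty splits a covariance matrix
into a low-rank part and a sparse part, both positive semidefinite.
The main theorem of Wang, Zhu, and Liu on this problem asserts that a
global minimizer with a positive definite sparse part is a proximal
stationary point, and that every proximal stationary point is a local
minimizer. This note proves each implication in a few lines, under
weaker hypotheses. Their theorem also allows every step size below
$1/(2K)$, where $K$ is a Lipschitz constant of the gradient on a
sublevel set. That clause is false as stated. A rank-one perturbation
shows that, once the sublevel set is high enough, such a step size
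works if and only if the diagonal of the sparse part exceeds the hard
threshold. Counterexamples show that neither amendment can be weakened.
\end{abstract}

\section{Introduction}

Factor Analysis (FA) explains a random vector of dimension $p$ by a
few hidden factors and an independent noise. Its covariance matrix
then has the form
\begin{equation}
\Sig=\Gam\Gam^\top+\Sb=\Lb+\Sb,
\end{equation}
where $\Gam$ is a tall loading matrix and $\Sb$ is the covariance of
the noise. Ciccone, Ferrante, and Zorzi \cite{CFZ} estimate such a
decomposition with $\Sb$ diagonal, measuring the fit by the
\emph{Kullback--Leibler (KL) divergence}. Wang, Zhu, and Liu
\cite{WZL} penalize the $\ell_0$ norm of $\Sb$ instead, and study the
resulting problem through \emph{proximal stationary (P-stationary)
points}. For a strictly convex loss whose gradient is $K$-Lipschitz on
a sublevel set, their main result \cite[Theorem~2]{WZL} makes three
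assertions:
\begin{itemize}
\item[(a)] a global minimizer with $\Sb\succ0$ is P-stationary;
\item[(b)] a P-stationary point is a local minimizer;
\item[(c)] in (a), every step size $\gamma\in(0,1/(2K))$ works.
\end{itemize}

Without semidefinite constraints, results of this kind are well known,
cf.\ \cite{BD,BH,ZPX}. For local minimizers under constraints, see
\cite{LZ,FW}. The proof in \cite{WZL} has the same plan as that of
\cite[Theorem~2.1]{ZPX}, and so does the proof for a barrier version
of the problem in \cite{WLZ}. It obtains (a) and (c) by comparing the
minimizer with its proximal gradient update, and (b) by partitioning a
neighborhood according to the support of $\Sb$. However, the update
need not be positive semidefinite or lie in the sublevel set. In fact
\emph{(c) is false}, so the theorem cannot be proved exactly as
printed.

In this note, (a) and (b) are proved in full. Assertion (a) needs only
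Fermat's rule, with no convexity and no Lipschitz bound. Assertion (b)
follows by summing one scalar inequality over the entries. We then
replace (c) by a necessary and sufficient condition that retains the
constant $1/(2K)$, and prove it by calculus along a single feasible
ray.

The ingredients have precedents. The entrywise description of fixed
points, and the entrywise argument for their local optimality, go back
to Blumensath and Davies \cite{BD} for least squares. Testing a global
minimizer one coordinate at a time is also standard, see e.g.,
\cite{Nik,BE,HM}. Our ray changes one off-diagonal entry and
compensates on the diagonal, a device of Jennings and Malik for
incomplete Cholesky factorization \cite{JM,ST}. The contributions here
are its use in place of the proximal update, the resulting criterion,
and the counterexamples. No result of these papers is assumed.

\subsection{Organization}

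Section~\ref{sec:prob} recalls the problem and, for completeness,
shows that it has a solution. Section~\ref{sec:opt} contains the main
theorem and its whole proof. Section~\ref{sec:ex} disproves (c), and
Section~\ref{sec:conc} concludes.

\subsection{Notation}

From now on, matrices are real, symmetric, and of size $p$. Their
entries carry the corresponding lowercase letter. Gradients are
symmetric matrices, taken with respect to $\ip{\Ab}{\Bb}=\tr(\Ab\Bb)$,
and $\|\cdot\|_\F$ is the associated norm. The vectors $\eb_i$ form
the standard basis. We set $|s|_0=1$ for $s\ne0$, $|0|_0=0$, and
$\|\Sb\|_0=\sum_{i,j}|s_{ij}|_0$.

\section{Problem Setup and Existence of a Minimizer}\label{sec:prob}

Given $C>0$, the problem of \cite{WZL} is
\begin{equation}\label{prob}
\min_{(\Lb,\Sb)\in\Dscr}\ F(\Lb,\Sb):=f(\Lb,\Sb)+C\|\Sb\|_0
\end{equation}
over the convex set
\[
\Dscr:=\{(\Lb,\Sb):\Lb\succeq0,\ \Sb\succeq0,\ \Lb+\Sb\succ0\}.
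\]
Let $F^*$ be the optimal value, and let $\Dscr_\beta$ be the set of
feasible pairs with $F\le\beta$. In FA the loss is
\begin{equation}\label{kl}
f(\Lb,\Sb)=\tr\Lb+\mu\big[\tr(\Sig\check\Sig^{-1})-\log\det\Sig\big],
\end{equation}
where $\Sig:=\Lb+\Sb$, $\mu>0$, and $\check\Sig\succ0$ is the sample
covariance matrix. The first part of the next statement is
\cite[Theorem~1]{WZL}. The proof of the main theorem does not use it.

\begin{theorem}\label{thm:exist}
For the loss \eqref{kl}, the set of global minimizers of \eqref{prob}
is nonempty and bounded. Moreover, $\nabla f$ is Lipschitz on every
$\Dscr_\beta$.
\end{theorem}

\begin{proof}
Let $c>0$ be the least eigenvalue of $\check\Sig^{-1}$, and let
$\lambda_i$ be the eigenvalues of $\Sig$. Then
$F\ge\mu\sum_i(c\lambda_i-\log\lambda_i)$ on $\Dscr$. Each summand is
bounded below and tends to infinity as $\lambda_i\to0$ or $\infty$.
Hence $\Dscr_\beta$ lies in a compact convex set
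\[
\{\Lb\succeq0,\ \Sb\succeq0,\ a\Ib\preceq\Lb+\Sb\preceq b\Ib\}
\subset\Dscr,\qquad a>0.
\]
On this set $F$ is lower semicontinuous, because $|\cdot|_0$ is, and
the Hessian of $f$ is bounded. Both claims follow.
\end{proof}

\section{Optimality Theory}\label{sec:opt}

\subsection{Fixed points of the $\ell_0$ proximal operator}

Let $\gamma>0$. With the tie-breaking rule of \cite{WZL}, the operator
$\prox_{\gamma C\|\cdot\|_0}$ keeps the entries of modulus greater
than $\sqrt{2\gamma C}$ and sets the others to zero. Therefore
$\prox_{\gamma C\|\cdot\|_0}(\Sb-\gamma\Gb)=\Sb$ holds if and only if,
for all $i,j$,
\begin{equation}\label{entry}
\begin{cases}
g_{ij}=0\ \text{ and }\ s_{ij}^2>2\gamma C, & \text{if } s_{ij}\ne0,\\
\gamma g_{ij}^2\le2C, & \text{if } s_{ij}=0.
\end{cases}
\end{equation}

\subsection{General model}

For the rest of this section, $f$ is any function that is
differentiable on an open set containing $\Dscr$. Each of the
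following assumptions enters only one part of the theorem.

\begin{assumption}\label{as:convex}
The loss $f$ is convex on $\Dscr$.
\end{assumption}

\begin{assumption}\label{as:lip}
For some $K>0$, the map $\nabla f$ is $K$-Lipschitz on $\Dscr_\beta$
in the Frobenius norm.
\end{assumption}

\begin{remark}
In \cite{WZL}, convexity is required to be strict, and $\beta$ is the
value of $F$ at an arbitrary feasible point. The loss \eqref{kl} is
convex but not strictly so, since it is affine when $\Lb+\Sb$ is held
fixed. By Theorem~\ref{thm:exist}, it satisfies
Assumption~\ref{as:lip} for every $\beta$, with $K$ depending on
$\beta$.
\end{remark}

\subsection{P-stationarity and optimality}

Given $(\Lb^*,\Sb^*)\in\Dscr$, write
\[
\Lam:=\nabla_\Lb f(\Lb^*,\Sb^*),\qquad
\Xib:=\nabla_\Sb f(\Lb^*,\Sb^*).
\]

\begin{definition}[{\cite[Definition~1]{WZL}}]
A feasible pair $(\Lb^*,\Sb^*)$ is \emph{P-stationary} if, for some
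matrix $\Thb$ and some $\gamma>0$,
\begin{subequations}
\begin{gather}
\Lam\succeq0,\quad\Thb\succeq0,\quad
\ip{\Lam}{\Lb^*}=\ip{\Thb}{\Sb^*}=0,\label{kkt}\\
\prox_{\gamma C\|\cdot\|_0}\big[\Sb^*-\gamma(\Xib-\Thb)\big]=\Sb^*.
\label{fix}
\end{gather}
\end{subequations}
We call any such $\gamma$ \emph{admissible}.
\end{definition}

\begin{theorem}\label{thm:main}
Let $(\Lb^*,\Sb^*)\in\Dscr$.
\begin{enumerate}
\item If the pair is a local (in particular, a global) minimizer of
\eqref{prob} and $\Sb^*\succ0$, then it is P-stationary. The
admissible $\gamma>0$ are exactly those with
\begin{equation}\label{range}
2\gamma C<\min_{s^*_{ij}\ne0}(s^*_{ij})^2,\qquad
\gamma\max_{i,j}\xi_{ij}^2\le2C.
\end{equation}
\item If the pair is P-stationary and Assumption~\ref{as:convex}
holds, then it is a local minimizer of \eqref{prob}.
\item If the pair is a global minimizer, $\Sb^*\succ0$, and
Assumption~\ref{as:lip} holds with $\beta\ge F^*+2C$, then a number
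$\gamma\in(0,1/(2K))$ is admissible if and only if
\begin{equation}\label{diagcond}
\min_i s^*_{ii}>\sqrt{2\gamma C}.
\end{equation}
Thus the whole interval is admissible if and only if
$\min_i s^*_{ii}\ge\sqrt{C/K}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Point 1).} Since $\Sb^*\succ0$, the following moves preserve
feasibility and the $\ell_0$ term for small $|t|$: adding
$t\vb\vb^\top$ to $\Lb^*$ with $t\ge0$, scaling $\Lb^*$ by $1+t$, and
adding $t$ to a nonzero entry $s^*_{ij}=s^*_{ji}$. Differentiating $f$
at $t=0$ gives, respectively,
\begin{equation}\label{fermat}
\Lam\succeq0,\qquad\ip{\Lam}{\Lb^*}=0,\qquad
\xi_{ij}=0\ \text{ if } s^*_{ij}\ne0.
\end{equation}
So \eqref{kkt} holds with $\Thb=0$, and $\Sb^*\succ0$ allows no other
choice. By \eqref{entry}, condition \eqref{fix} now reduces to
\eqref{range}, which is true for all small $\gamma$.

\emph{Point 2).} Put $\Gb:=\Xib-\Thb$, and take $(\Lb,\Sb)\in\Dscr$
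with $\max_{i,j}|s_{ij}-s^*_{ij}|\le\sqrt{\gamma C/2}$. By
\eqref{kkt}, both $\ip{\Lam}{\Lb-\Lb^*}$ and $\ip{\Thb}{\Sb-\Sb^*}$
are nonnegative. Convexity therefore gives
\begin{multline*}
F(\Lb,\Sb)-F(\Lb^*,\Sb^*)\\
\ge\sum_{i,j}\big[g_{ij}(s_{ij}-s^*_{ij})
+C|s_{ij}|_0-C|s^*_{ij}|_0\big].
\end{multline*}
Every summand is nonnegative by \eqref{entry} applied to $\Sb^*$: if
$s^*_{ij}\ne0$, then $g_{ij}=0$ and $s_{ij}\ne0$, while if
$s^*_{ij}=0$, then $|g_{ij}s_{ij}|\le C|s_{ij}|_0$.

\emph{Point 3).} As $\xi_{ii}=0$, the diagonal part of \eqref{range}
is \eqref{diagcond}. We show that the off-diagonal part is automatic.
Fix $i\ne j$, and write $s=s^*_{ij}$ and $\xi=\xi_{ij}$. Since
$\gamma<1/(2K)$, it suffices to prove that $s^2\ge C/K$ if $s\ne0$,
and that $\xi^2\le4KC$ if $\xi\ne0$.

By \eqref{fermat} we have $s\xi=0$, so some $\kappa=\pm1$ satisfies
$\kappa s=|s|$ and $\kappa\xi=|\xi|$. Let
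\[
\Db:=(\eb_i-\kappa\eb_j)(\eb_i-\kappa\eb_j)^\top\succeq0,
\qquad\|\Db\|_\F=2.
\]
The ray $(\Lb^*,\Sb^*+t\Db)$, $t\ge0$, is feasible, and the diagonal
stays positive along it. With
$\varphi(t):=f(\Lb^*,\Sb^*+t\Db)-f(\Lb^*,\Sb^*)$, we have on this ray
\begin{equation}\label{ray}
0\le F-F^*=\varphi(t)+2C\big(|s-\kappa t|_0-|s|_0\big).
\end{equation}
Moreover, $\varphi'(0)=-2|\xi|$, and $\varphi'(t)\le\varphi'(0)+4Kt$
wherever the ray is in $\Dscr_\beta$. Hence, if it stays in
$\Dscr_\beta$ on $[0,\tau]$, then
\begin{equation}\label{parabola}
\varphi(\tau)\le-2|\xi|\tau+2K\tau^2.
\end{equation}
\begin{itemize}
\item Let $s\ne0$. By \eqref{ray}, $\varphi(|s|)\ge2C$, and the ray is
in $\Dscr_\beta$ while $\varphi\le2C$. At the first $\tau\le|s|$ with
$\varphi(\tau)=2C$, inequality \eqref{parabola} gives $2C\le2Ks^2$.
\item Let $\xi\ne0$, and set $t_0:=|\xi|/(2K)$. By \eqref{ray}, the
ray is in $\Dscr_\beta$ while $\varphi\le0$. The function $\varphi$ is
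negative for small $t>0$, and \eqref{parabola} forbids a first zero in
$(0,t_0]$. So \eqref{parabola} applies at $t_0$, and with \eqref{ray}
it gives $-2C\le\varphi(t_0)\le-\xi^2/(2K)$.
\end{itemize}
These are the two required bounds.
\end{proof}

\begin{remark}
Points 1) and 2) contain (a) and (b). Point 1) also shows that (c)
becomes true if $K$ may be enlarged, depending on the minimizer. The
level required in Point 3) can be chosen without knowing $F^*$: add
$2C$ to the value of $F$ at any feasible point.
\end{remark}

\section{Counterexamples}\label{sec:ex}

Point 3) differs from (c) by the diagonal condition \eqref{diagcond}
and by the margin $2C$ in the level $\beta$. The first two examples
satisfy all hypotheses of \cite[Theorem~2]{WZL} and show that each
change is needed. The third shows that \eqref{diagcond} is needed even
for the FA loss. In all three, every $\beta\ge F^*$ is a value of $F$,
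as \cite{WZL} requires, because $t\mapsto F(\Lb^*+t\Ib,\Sb^*)$ is
continuous and unbounded on $[0,\infty)$.

\subsection{The diagonal condition}

Let $p=2$, $C=1$, $0<\varepsilon<1$, and
\[
f=\tfrac12\|\Lb\|_\F^2+\tfrac12\|\Sb-\Ab\|_\F^2,\qquad
\Ab=\begin{bmatrix}\varepsilon&2\\2&5/\varepsilon\end{bmatrix}\succ0.
\]
This loss is strictly convex, and $K=1$ works on the whole space. If
$\Sb\succeq0$ has a zero entry, then $s_{12}=0$ and so $f\ge4$.
Otherwise $\|\Sb\|_0=4$. Hence $(0,\Ab)$, where $F=4$, is a global
minimizer. By \eqref{range}, the admissible interval is
$(0,\varepsilon^2/2)$, whereas (c) claims $(0,1/2)$. Letting
$\varepsilon\to0$ rules out every interval that depends only on $K$,
$C$, and $p$.

The example also locates the gap in \cite{WZL}. For
$\varepsilon^2/2<\gamma<1/2$, the proximal update $\Zb$ is $\Ab$ with
$\varepsilon$ replaced by $0$. This matrix is indefinite, so it cannot
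be inserted into the optimality inequality \cite[(24)]{WZL}.

\subsection{The margin in the sublevel set}

Let $p=2$, $C=1$, $0\le\eta<2$, $m>16/(2-\eta)$, and take the strictly
convex loss
\[
f=\tfrac12\|\Lb\|_\F^2+\tfrac12\sum_{i=1}^2(s_{ii}-3)^2
+ms_{12}^2+8s_{12}.
\]
A feasible pair with $s_{12}\ne0$ has $\|\Sb\|_0=4$, and so
$F\ge4-16/m>2+\eta$. If $s_{12}=0$, each diagonal entry contributes at
least $1$ to $F$. Hence $(0,3\Ib)$ is a global minimizer and $F^*=2$.

For $\beta=F^*+\eta$, the matrix $\Sb$ is diagonal throughout
$\Dscr_\beta$, so Assumption~\ref{as:lip} holds with $K=1$. Condition
\eqref{diagcond} holds for every $\gamma<1/2$. Yet $\xi_{12}=4$, and
\eqref{range} requires $\gamma\le1/8$. Thus no margin smaller than
$2C$ suffices in Point 3).

\subsection{An example with the KL loss}

Let $n$ be large, $p=3$, $C=2$, $\mu=n^4$, and
\[
\Lb^*=\begin{bmatrix}1&1&0\\1&1&0\\0&0&0\end{bmatrix},\quad
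\Sb^*=\begin{bmatrix}n^{-3}&0&n\\0&10&0\\n&0&2n^5\end{bmatrix}\succ0.
\]
Put $\Sig_*=\Lb^*+\Sb^*$ and $\Bb=\eb_1\eb_2^\top+\eb_2\eb_1^\top$,
and use the loss \eqref{kl} with
$\check\Sig^{-1}:=\Sig_*^{-1}-n^{-4}\Bb$. For
$\Tb=\diag(1,1,n^{-5/2})$, the matrix $\Tb\Sig_*\Tb$ has a positive
definite limit as $n\to\infty$. Consequently $\Sig_*^{-1}=O(1)$, and
\[
\check\Sig^{-1}=\Tb\big[(\Tb\Sig_*\Tb)^{-1}-n^{-4}\Bb\big]\Tb\succ0.
\]

Let $\lambda_i$ be the eigenvalues of $\Sig_*^{-1}\Sig$, and set
$\Delta=\sum_i(\lambda_i-1-\log\lambda_i)\ge0$ and
$\delta=\max_i|\lambda_i-1|$. By substitution,
$F(\Lb,\Sb)-F(\Lb^*,\Sb^*)$ equals
\begin{equation}\label{excess}
\tr\Lb-2\sigma_{12}+n^4\Delta+2(\|\Sb\|_0-5).
\end{equation}
We also have $\delta=O(1+\Delta)$ and
$|\sigma_{ij}-\sigma^*_{ij}|\le\delta(\sigma^*_{ii}\sigma^*_{jj})^{1/2}$,
where $\sigma^*_{ij}$ are the entries of $\Sig_*$.

Take $\beta=F(\Lb^*,\Sb^*)+2C$. Uniformly on $\Dscr_\beta$,
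\[
\tr\Lb+n^4\Delta\le14+2\sigma_{12}=O(1+\Delta).
\]
It follows that $\tr\Lb=O(1)$, $\Delta=O(n^{-4})$, and
$\delta=O(n^{-2})$. Therefore $\sigma_{12}=1+o(1)$,
$\sigma_{22}=11+o(1)$, and $s_{13}=n+O(\sqrt n)\ne0$. The last fact
forces $s_{11},s_{33}>0$, so $\|\Sb\|_0\ge4$. We check that
\eqref{excess} is nonnegative on $\Dscr_\beta$.
\begin{itemize}
\item If $s_{22}=0$, then $\tr\Lb\ge\sigma_{22}$, and \eqref{excess}
is at least $7-o(1)$.
\item If $s_{22}\ne0$ and $s_{12}\ne0$, then $\|\Sb\|_0\ge7$, and
\eqref{excess} is at least $2-o(1)$.
\item If $s_{22}\ne0$ and $s_{12}=0$, then $\|\Sb\|_0\ge5$ and
$\tr\Lb\ge2l_{12}=2\sigma_{12}$.
\end{itemize}
Thus $(\Lb^*,\Sb^*)$ is a global minimizer.

Both partial gradients of $f$ equal $-\mu\Sig^{-1}$ plus a constant
matrix, and $\Sig^{-1}=O(1)$ on $\Dscr_\beta$. The identity
$\Sig_1^{-1}-\Sig_2^{-1}=\Sig_1^{-1}(\Sig_2-\Sig_1)\Sig_2^{-1}$ then
gives Assumption~\ref{as:lip} with $K=O(n^4)$. But \eqref{diagcond}
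requires $\gamma<n^{-6}/4$, so (c) fails for large $n$.

\section{Conclusion}\label{sec:conc}

Both implications between optimality and P-stationarity in $\ell_0$ FA
follow directly once the proximal equation is read entry by entry. The
step-size interval $(0,1/(2K))$ of \cite{WZL} is not valid in general.
When the Lipschitz bound extends to $2C$ above the optimal value, a
rank-one ray shows that the only obstruction is a small diagonal entry
of the sparse component.

\end{document}
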